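# How Much of the Nondominated Set Can an Improved ε-Constraint Method Generate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott and Ruzika added weighted slack variables to the ε-constraint method so that all its optimal solutions are efficient. We determine how much of the nondominated set this guarantee can cost. We consider scalarizations that depend continuously on a parameter from a σ-compact set, have a strictly increasing objective function, and have $m$ constraints, each strictly increasing in the objectives it involves. Over compact problems with $p$ objectives whose nondominated set contains a topological hypersurface, the largest Hausdorff dimension such a method can guarantee for the generated set is $0$ for $m=0$, $1$ for $m=1$, and $m-1$ for $2\le m\le p$. The slack variable method has $p-1$ constraints but guarantees only dimension $1$. For $p=2$ it generates almost every nondominated point. For $p\ge3$ we give a mixed-integer linear program with $n$ binary variables on which weights of at least $\lambda\in(0,1]$ generate at most a share $3/(2^{n+1}\lambda)$ of the area of the nondominated set.

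**Keywords:** Multiobjective programming, scalarization, ε-constraint method, slack variables, Hausdorff dimension.

## 1 Introduction

### 1.1 Basics

We study multiobjective programs

$$\min\ (f_1(x),\dots,f_p(x))\quad\text{subject to } x\in X, \tag{MOP}$$

where $p\ge2$, $X$ is nonempty and compact, and $f$ is continuous. Our statements concern the outcome set $Y:=f(X)$, which we normalize so that $Y\subset[0,1]^p$.

For vectors, $y\leqq z$ and $y<z$ are meant componentwise. A point $y\in Y$ is *nondominated* if no other $z\in Y$ satisfies $z\leqq y$, and its preimages are then *efficient*. The nondominated set is $Y_N$. Proper efficiency is understood in the sense of Geoffrion (1968). A scalarization method *generates* $y$ if $y$ is an optimal outcome for some choice of its parameters.

We write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $\pi_k(y)=y_{-k}$ for $y$ with coordinate $k$ deleted. Lebesgue outer measure is $\operatorname{vol}$, Hausdorff measure is $\mathcal H^s$, and dimension means Hausdorff dimension. We call $\mathcal H^{p-1}$ the *area*. The subsets of $Y$ to which we apply Fubini's theorem are Boolean combinations of σ-compact sets, so they and their projections are measurable.

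We need two known tools.

**Theorem 1** (Engel *et al.*, 2020, Theorem 1.3) *If $A\subset[0,1]^p$ contains no two points with $y<z$, then $\mathcal H^{p-1}(A)\le\sum_{k=1}^p\operatorname{vol}\pi_k(A)\le p$.*

The second is a form of the rising sun lemma of Riesz (1932).

**Lemma 1** *Let $v:\mathbb R\to[0,1]$ be nonincreasing and $c>0$. The set of all $t$ such that $v(t)-v(t')>c(t'-t)$ for some $t'>t$ has measure at most $1/c$.*

**Proof:**
The function $V(t):=\inf_{t'\ge t}\{v(t')+c(t'-t)\}$ is nonincreasing and $c$-Lipschitz, with values in $[0,1]$. If $t$ belongs to the set, then $V(t)<v(t)$. If $v$ is also continuous at $t$, then $V(t)=V(s)+c(s-t)$ for all $s>t$ close to $t$. Hence $V'=-c$ almost everywhere on the set, and the total variation of $V$ is at most $1$. □

### 1.2 The Improved ε-constraint Method

The ε-constraint method (Chankong and Haimes, 1983) minimizes $y_k$ over $Y$ subject to $y_i\le\varepsilon_i$, $i\ne k$. It generates all of $Y_N$, but may also return dominated points. Ehrgott and Ruzika (2004) study three variants. With the slack and surplus variables eliminated, they read

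$$\min\Big\{y_k+\sum_{i\ne k}\lambda_i(y_i-\varepsilon_i)\ :\ y\in Y,\ y_i\le\varepsilon_i\ (i\ne k)\Big\}, \tag{$P^+$}$$

$$\min\Big\{y_k+\sum_{i\ne k}\mu_i\max\{0,y_i-\varepsilon_i\}\ :\ y\in Y\Big\}, \tag{$P^-$}$$

$$\min\Big\{y_k+\sum_{i\ne k}\max\{\lambda_i(y_i-\varepsilon_i),\mu_i(y_i-\varepsilon_i)\}\ :\ y\in Y\Big\}. \tag{$P^{comb}$}$$

Throughout, all weights are positive and finite, $\lambda_i\le\mu_i$ in $P^{comb}$, and the index $k$ is one of the parameters. Problem $P^+$ is also the subproblem of the augmented ε-constraint method of Mavrotas (2009).

Optimal solutions of $P^+$ and $P^{comb}$ are efficient, whereas those of $P^-$ need not be. All three methods generate every properly efficient solution (Ehrgott and Ruzika, 2004, Theorems 5, 7 and 10).

### 1.3 The Question of Completeness

Examples 2 and 4 of Ehrgott and Ruzika (2004) each show an improperly efficient solution that is missed for one choice of $k$. In both cases the authors recover it by changing $k$. One may therefore hope that, with $k$ free, their theorems extend to almost all of $Y_N$.

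The earlier results known to us do not decide this.

- Wierzbicki (1986) shows that a characterization of efficient solutions cannot in general be both complete and robustly computable. This does not measure how much is missed.
- Properly nondominated points are dense in $Y_N$ (Henig, 1982), so all three methods generate a dense subset.
- Zamani and Soleimani-damaneh (2019) give general conditions under which a scalarization generates all, or only, properly efficient solutions. They also show by examples that monotone transformations of the objectives can change whether a solution is proper.
- Klemenc and Scagliotti (2026) prove almost-everywhere statements for weighted sums, but these concern uniqueness for almost every parameter.

At the other extreme, minimizing $\sum_i y_i$ subject to the $p$ constraints $y\leqq\varepsilon$ generates exactly $Y_N$ (Wendell and Lee, 1977). However, constraints on objective values can make the subproblems much harder (Ehrgott and Ryan, 2002), which is the reason for introducing $P^-$ and $P^{comb}$. So we ask what can be achieved with fewer than $p$ constraints.

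In Section 2 we show that the hope is justified for $P^+$ if $p=2$, while for $p\ge3$ exponentially small weights may be necessary. In Section 3 we bound the dimension of the generated set for a general class of methods that guarantee efficiency. In Section 4 we show that this bound is attained for every number of constraints, and that $P^-$, which lacks the guarantee, escapes it. Section 5 summarizes the results.

## 2 A Bound for the Slack Weights

For a number $\lambda>0$, let $Y^+(\lambda)$ be the set generated by $P^+$ when $k$ and $\varepsilon$ are arbitrary and all weights are at least $\lambda$.

**Lemma 2** *A point $y\in Y$ belongs to $Y^+(\lambda)$ if and only if, for some $k$,*

$$z_k-y_k\ \ge\ \lambda\sum_{i\ne k}(y_i-z_i)\qquad\text{for all } z\in Y \text{ with } z_{-k}\leqq y_{-k}. \tag{1}$$

**Proof:**
If $y$ is optimal, every such $z$ is feasible, and comparing objective values gives (1). Conversely, take $\varepsilon=y_{-k}$ and all weights equal to $\lambda$. □

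For $i\ne k$, let $B_{ik}$ be the set of $y\in Y_N$ for which some $z\in Y$ satisfies

$$z_{-k}\leqq y_{-k}\quad\text{and}\quad z_k-y_k<(p-1)\lambda(y_i-z_i).$$

Lemma 2 implies

$$Y_N\setminus Y^+(\lambda)\subset\bigcup_{i\ne k}B_{ik}\qquad\text{for every }k. \tag{2}$$

**Lemma 3** *If all coordinates other than $i$ and $k$ are fixed, the values of $y_k$ on $B_{ik}$ form a set of measure at most $(p-1)\lambda$.*

**Proof:**
Let $b_l$, $l\ne i,k$, be the fixed values, and put

$$v(t):=\min\big(\{1\}\cup\{z_i: z\in Y,\ z_k\le t,\ z_l\le b_l\ (l\ne i,k)\}\big).$$

Let $y\in B_{ik}$ have these fixed coordinates, and let $z$ be as in the definition of $B_{ik}$. Since $y$ is nondominated and $z\ne y$, we have $v(y_k)=y_i$ and $z_k>y_k$. Therefore

$$v(y_k)-v(z_k)\ge y_i-z_i>\frac{z_k-y_k}{(p-1)\lambda},$$

and Lemma 1 applies. □

The second statement of the next theorem covers bounded mixed-integer linear programs, whose nondominated sets lie in finitely many hyperplanes.

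**Theorem 2** *Let $\lambda>0$.*

1. *If $p=2$, then $\mathcal H^1(Y_N\setminus Y^+(\lambda))\le2\lambda$. In particular, $P^+$ generates $\mathcal H^1$-almost every nondominated point.*
2. *If $p\ge3$ and $Y_N$ lies in a union of $N$ hyperplanes, then $\mathcal H^{p-1}(Y_N\setminus Y^+(\lambda))\le2p^{5/2}N\lambda$.*

**Proof:**
For $p=2$, by (2) and Lemma 3, both projections of $Y_N\setminus Y^+(\lambda)$ have measure at most $\lambda$. Theorem 1 gives the first statement.

For the second, let $H$ be one of the hyperplanes, with normal $w$. If $H$ is parallel to a nonzero nonnegative vector, then every line in that direction meets $Y_N$ at most once, and $Y_N\cap H$ has area zero. Otherwise we may assume $w>0$. Choose distinct $k$ and $j$ such that $w_k$ is a smallest and $w_j$ a largest entry. We claim that

$$\operatorname{vol}\pi_i(B_{ik}\cap H)\le2(p-1)\lambda\,w_i/w_j\qquad(i\ne k).$$

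For $i=j$ this follows from Lemma 3 and Fubini's theorem. For $i\ne j$, fix the coordinates other than $i,j,k$. On $H\cap[0,1]^p$ the coordinate $y_j$ then ranges over an interval of length at most $(w_i+w_k)/w_j\le2w_i/w_j$. Applying Lemma 3 for each value of $y_j$ proves the claim.

The area of a Borel subset of $H$ is $\|w\|_2/w_i$ times the measure of its image under $\pi_i$, and $\|w\|_2\le\sqrt p\,w_j$. Thus $B_{ik}\cap H$ has area at most $2(p-1)\sqrt p\,\lambda$. Now use (2) and sum over $i$ and $H$. □

The factor $N$ appears only for $p\ge3$. The following example shows that it is necessary.

**Example 1** Let $p\ge3$, $N\ge2$ and $0<\gamma\le1$. For $u\in\{0,\dots,N-1\}$ and $x\in[0,1]^{p-1}$ put

$$f_1=\frac{u+x_1}{N},\qquad f_i=x_i\quad(1<i<p),\qquad f_p=1-\frac1N\Big(u+\frac{\gamma x_1+x_2+\dots+x_{p-1}}{p}\Big).$$

Then $Y$ consists of $N$ disjoint translates of a $(p-1)$-dimensional parallelotope. Projecting by $\pi_p$ shows that each has area at least $1/N$.

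Let $y=f(u,x)$ with $x\in(0,1)^{p-1}$. If $f(u',x')\leqq y$, then $f_1$ forces $u'\le u$ and $f_p$ forces $u'\ge u$. It follows that $x'\leqq x$, and then $f_p$ forces $x'=x$. So $y\in Y_N$.

Suppose that $\lambda>\gamma N$. We test (1) for every $k$.

- If $1<k<p$, decrease $x_1$ by a small $t>0$ and increase $x_k$ by $\gamma t$. Then $f_1$ falls by $t/N$, $f_k$ rises by $\gamma t<\lambda t/N$, and the other objectives do not change. So (1) fails.
- If $k=p$, decrease $x_1$ by $t$. Then $f_1$ falls by $t/N$ and $f_p$ rises by $\gamma t/(pN)<\lambda t/N$. So (1) fails.
- If $k=1$ and $u\le N-2$, take $z=f(u+1,0)$. Then $z_{-1}\leqq y_{-1}$, $z_1-y_1=(1-x_1)/N$ and $y_2-z_2=x_2$. So (1) fails whenever $1-x_1<N\lambda x_2$.

Hence, in each of the first $N-1$ parallelotopes, the share of area outside $Y^+(\lambda)$ is at least

$$\int_0^1\min\{1,N\lambda t\}\,dt=\begin{cases}N\lambda/2&\text{if }N\lambda\le1,\\ 1-1/(2N\lambda)&\text{if }N\lambda\ge1.\end{cases} \tag{3}$$

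**Theorem 3** *Let $p\ge3$.*

1. *For all $N\ge2$ and $\lambda>0$ there is a mixed-integer linear MOP with $Y_N$ contained in $N$ hyperplanes and $\mathcal H^{p-1}(Y_N\setminus Y^+(\lambda))\ge\frac14\min\{1,N\lambda\}$.*
2. *For every $n\ge1$ there is a mixed-integer linear MOP with $n$ binary and $p-1$ continuous variables such that*
$$\frac{\mathcal H^{p-1}(Y^+(\lambda))}{\mathcal H^{p-1}(Y_N)}\le\frac{3}{2^{n+1}\lambda}\qquad\text{for all }0<\lambda\le1.$$

**Proof:**
For the first statement, use Example 1 with $\gamma<\lambda/N$. For the second, take $N=2^n$ and $\gamma=N^{-2}$, and write $u$ in binary. The bound is trivial for $\lambda\le1/N$. For $1/N<\lambda\le1$, (3) bounds the generated share by $1/N+1/(2N\lambda)\le3/(2N\lambda)$. □

For fixed $p\ge3$, the worst-case missed area thus has exact order $\min\{1,N\lambda\}$. With three objectives and 30 binary variables, weights of at least $10^{-6}$ can miss more than 99.8% of the area, although every objective has range almost $1$ on $Y_N$.

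## 3 A Bound for the Number of Constraints

We now allow arbitrarily small weights, and also nonlinear objective and constraint functions.

**Definition 1** *A* strict family *with $m\ge0$ constraints consists of a compact metric space $\Theta$, nonempty sets $T_1,\dots,T_m\subset T_0:=\{1,\dots,p\}$, and continuous functions $h_0,\dots,h_m:\Theta\times[0,1]^p\to\mathbb R$. Each $h_j(\theta,y)$ is strictly increasing in $y_i$ for $i\in T_j$ and independent of $y_i$ for $i\notin T_j$. The scalarizations of the family are*

$$\min\{h_0(\theta,y): y\in Y,\ h_j(\theta,y)\le0,\ j=1,\dots,m\},\qquad\theta\in\Theta.$$

*Objective $i$ is* unconstrained *if $i\notin T_1\cup\dots\cup T_m$. A* strict method *with $m$ constraints is a countable collection of strict families with at most $m$ constraints each.*

A strict method generates only nondominated points. Writing the parameter sets as countable unions of compact sets, we see that $P^{comb}$, positive weighted sums and the augmented Tchebycheff method are strict with $m=0$. The method $P^+$ is strict with $m=p-1$, and objective $k$ is unconstrained. Arbitrary linear constraints with nonnegative coefficients are allowed. The definition excludes a constraint such as $\max_i(y_i-\varepsilon_i)\le0$, which merely writes several constraints as one.

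Our examples come from the simplest linear MOP by changing the scale of each objective. Let $\mathcal G$ be the set of tuples $G=(G_1,\dots,G_p)$ of continuous nondecreasing functions on $[0,1]$ with $G_i(0)=0$ and $G_i(1)=2$. It is a complete metric space under the supremum distance. Put

$$Y_G:=\Big\{y\in[0,1]^p:\sum_{i=1}^pG_i(y_i)=1\Big\}.$$

If every $G_i$ is strictly increasing, then $Y_G$ is the outcome set of

$$\min\ \big(G_1^{-1}(x_1),\dots,G_p^{-1}(x_p)\big)\quad\text{subject to } x\geqq0,\ \sum_ix_i=1. \tag{4}$$

In that case all points of $Y_G$ are nondominated, and $Y_G$ is homeomorphic to a $(p-1)$-simplex. Its points with $y>0$ project onto a nonempty open set, so they have positive area.

A property holds for *typical* $G$ if it holds on a countable intersection of dense open sets. By Baire's theorem such $G$ are dense. A typical $G$ is strictly increasing, since for rationals $0\le a<b\le1$ the condition $G_i(a)<G_i(b)$ is open and dense. The idea that typical monotone functions look like staircases at arbitrarily small scales is classical; see Zamfirescu (1981).

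Define

$$d(0):=0,\qquad d(1):=1,\qquad d(m):=m-1\quad(m\ge2).$$

**Theorem 4** *Fix a strict method with $m$ constraints. For typical $G$, the set it generates for problem (4) has dimension at most $d(m)$. If each of its families has an unconstrained objective, the dimension is also at most $1$.*

For $p\ge3$ and $m\le p-1$, the method therefore misses almost every nondominated point of (4).

The proof rests on two lemmas. The first says that a fixed gain outweighs all sufficiently small losses.

**Lemma 4** *Fix a strict family and $r>0$. For all sufficiently small $\eta>0$ the following holds for every $\theta\in\Theta$, $j\in\{0,\dots,m\}$ and $y,z\in[0,1]^p$. If $z\leqq y+\eta\mathbf 1$ and $z_i\le y_i-r$ for some $i\in T_j$, then $h_j(\theta,z)<h_j(\theta,y)$.*

**Proof:**
Otherwise take counterexamples with $\eta\to0$, and pass to a convergent subsequence with $i$ and $j$ constant. In the limit, $z\leqq y$, $z_i\le y_i-r$ and $h_j(\theta,z)\ge h_j(\theta,y)$. This contradicts Definition 1. □

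For a single family, put $d:=0$ if $m=0$, put $d:=1$ if $m\ge1$ and some objective is unconstrained, and put $d:=m-1$ otherwise.

**Lemma 5** *Fix a strict family, $G^0\in\mathcal G$, $s>d$ and $\delta>0$. There are a nonempty open set $\mathcal U\subset\mathcal G$ within distance $\delta$ of $G^0$, and finitely many cubes whose side lengths $\sigma_\nu$ satisfy $\sum_\nu\sigma_\nu^s<\delta$, with the following property. For every $G\in\mathcal U$, the cubes cover all points that the family generates for the outcome set $Y_G$.*

**Proof:**
If some objective is unconstrained, number the objectives so that it is the first. We replace the functions $G_i^0$ by staircases whose treads have very different slopes.

*Step 1: The construction.* Choose an integer $N\ge4$ with $3/N<\delta$. For each $i$ choose $0=t_{i,0}<\dots<t_{i,2N}=1$ with $G^0_i(t_{i,q})=q/N$. Since $s>d$, there is $r\in(0,\frac12)$ with

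$$(2N+2)^p\,r^{-d}(4r)^s<\delta. \tag{5}$$

Next choose $\eta\le r$ as in Lemma 4, smaller than every difference $t_{i,q}-t_{i,q-1}$. Put

$$a_1:=\frac1{12p^2N},\qquad a_{i+1}:=\frac{a_i\eta}{2p},\qquad\rho:=\frac{a_p\eta}{4p},\qquad\ell_q:=\frac1N\Big(q-\frac1{2p}\Big).$$

Define $G_i^*(0):=0$, $G_i^*(1):=2$, and

$$G_i^*(t):=\ell_q+a_it\quad\text{on the tread }[t_{i,q-1}+\eta,\ t_{i,q}],\qquad q=1,\dots,2N-1.$$

On the remaining intervals, interpolate linearly.

Since $0<\ell_1<\dots<\ell_{2N-1}<2-a_i$, the function $G_i^*(t)-a_it$ is nondecreasing. So $G^*\in\mathcal G$, and all slopes of $G^*_i$ are at least $a_i$. On $[t_{i,q-1},t_{i,q}]$, both $G_i^*$ and $G_i^0$ take values in $[(q-2)/N,q/N]$. Hence the open ball $\mathcal U$ of radius $\rho$ about $G^*$ lies within $3/N$ of $G^0$.

Let $G\in\mathcal U$, and let $y\in Y_G$ be optimal for the parameter $\theta$. Then

$$\Big|\sum_iG_i^*(y_i)-1\Big|<p\rho. \tag{6}$$

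Moreover $G_i^*(y_i)<1+\rho<\ell_{2N-1}$. Thus $y_i\in[t_{i,q_i-1},t_{i,q_i}]$ for some $q_i\le2N-1$, and $y_i+\eta\le1$. Put

$$D:=\{i:\ |y_i-t_{i,q}|>2r\text{ for all }q\}.$$

For $i\in D$, the numbers $y_i$ and $y_i-r$ lie on the same tread. We shall prove $|D|\le d$, and may assume $D\ne\emptyset$.

*Step 2: Exchanges must be blocked by constraints.* For an index $k$ and a nonempty set $E\subset D\setminus\{k\}$, call $(k,E)$ an *exchange* if

$$G_k^*(y_k+\eta)-G_k^*(y_k)\ \ge\ \sum_{i\in E}a_i+2p\rho. \tag{7}$$

We claim:

$$\text{for every exchange }(k,E)\text{ there is }j\ge1\text{ with }k\in T_j\text{ and }T_j\cap E=\emptyset. \tag{8}$$

Let $z:=y+\eta e_k-r\sum_{i\in E}e_i\in[0,1]^p$. By (7), $\sum_iG_i^*(z_i)\ge\sum_iG_i^*(y_i)+2p\rho$, so $\sum_iG_i(z_i)\ge1$. The segment from $0$ to $z$ therefore contains a point $z'\in Y_G$, and $z'\leqq z$.

Suppose that no $j$ as in (8) exists. Then for each $j\ge1$ either $k\notin T_j$ or $T_j$ meets $E$. In both cases $h_j(\theta,z)\le h_j(\theta,y)$, by monotonicity or by Lemma 4, respectively. Lemma 4 also gives $h_0(\theta,z)<h_0(\theta,y)$. So $z'$ is feasible and better than $y$, a contradiction.

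*Step 3: Two kinds of exchanges.*

(a) *If $\emptyset\ne E\subset D$ and every element of $E$ exceeds $k$, then $(k,E)$ is an exchange.* Indeed, the left side of (7) is at least $a_k\eta$, and the right side is at most $pa_{k+1}+2p\rho\le a_k\eta$.

(b) *There is $k\notin D$ such that $(k,D)$ is an exchange.* Let $L:=\sum_i\ell_{q_i}$. From $G_i^*(y_i)\le\ell_{q_i}+a_1$ and (6) we get

$$L>1-2pa_1>1-\frac1{2N}.$$

But $NL+\frac12=\sum_iq_i$ is an integer, so $L\ge1+\frac1{2N}$. Since $p\rho\le\frac1{4N}$, (6) now yields an index $k$ with

$$\ell_{q_k}-G_k^*(y_k)>\frac1{4pN}=3pa_1.$$

Thus $y_k$ lies in $[t_{k,q_k-1},t_{k,q_k-1}+\eta)$. It follows that $k\notin D$ and $G_k^*(y_k+\eta)\ge\ell_{q_k}$. The left side of (7) exceeds $3pa_1$, and the right side is at most $3pa_1$.

*Step 4: Counting constraints.*

Case 1: $m=0$. Then (b) contradicts (8), so $D$ must be empty.

Case 2: $m\ge1$ and objective $1$ is unconstrained. If $D$ contained some $i>1$, the exchange $(1,\{i\})$ from (a) would contradict (8). So $|D|\le1$.

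Case 3: Every objective occurs in a constraint. We show that for each $k\in D$ there is $j\ge1$ with $\max(T_j\cap D)=k$. If $k=\max D$, any $T_j$ containing $k$ will do. Otherwise apply (a) and (8) with $E=\{i\in D:i>k\}$. In addition, (b) and (8) give some $j\ge1$ with $T_j\cap D=\emptyset$. These $|D|+1$ constraints are distinct, so $|D|\le m-1$.

*Step 5: The covering.* We have shown that all but at most $d$ coordinates of $y$ lie within $2r$ of one of the numbers $t_{i,q}$. There are at most $(2N+2)^p$ ways to choose $D$ and one such number for every $i\notin D$. For each choice, the corresponding points are covered by at most $\lceil1/(4r)\rceil^d\le r^{-d}$ cubes of side $4r$. These cubes depend on neither $G$ nor $\theta$, and (5) completes the proof. □

**Proof of Theorem 4:**
Consider one family. Let $\mathcal O_n$ be the union of all open sets $\mathcal U\subset\mathcal G$ that admit a covering as in Lemma 5 with $\sum_\nu\sigma_\nu^{d+1/n}<1/n$. By that lemma, $\mathcal O_n$ is open and dense.

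Let $G\in\bigcap_n\mathcal O_n$ and $s>d$. All the side lengths are less than $1$, so for all large $n$ the generated set has a covering with $\sum_\nu\sigma_\nu^s<1/n$. Hence it is $\mathcal H^s$-null, and its dimension is at most $d$.

Finally, intersect the sets $\mathcal O_n$ over the countably many families. The dimension of a countable union is the supremum of the dimensions. Every family has $d\le d(m)$, and $d\le1$ if it has an unconstrained objective. □

If the nondominated set may be disconnected, the contrast with the first statement of Theorem 2 becomes stronger.

**Corollary 1** *For every $p\ge3$ there is an MOP such that $Y_N$ has positive area and $Y^+(\lambda)$ is finite for every $\lambda>0$.*

**Proof:**
By Theorem 4, there is a strictly increasing $G$ for which $P^+$ generates a subset of $Y_G$ of area zero. As $Y_G$ has finite area, inner regularity gives a compact set $K\subset Y_G$ of positive area whose points are strictly positive and not generated.

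For $y\in K$, an index $k$ and $n\ge1$, Lemma 2 gives $z\in Y_G$ with $z_{-k}\leqq y_{-k}$ and

$$z_k-y_k<\frac1n\sum_{i\ne k}(y_i-z_i).$$

Moving the preimage of $z$ in (4) slightly towards $e_k$, we can arrange that $z_{-k}<y_{-k}$. Both strict inequalities then persist for all points near $y$. By compactness, there are a finite set $Z_n$ of such points $z$ and an open set $W_n\supset K$ with the following property. For every $k$, each point of $W_n$ violates (1) with $\lambda=1/n$ and some $z\in Z_n$.

Each $z\in Z_n$ satisfies $z\leqq y+(p/n)\mathbf 1$ for some $y\in K$. An accumulation point of $\bigcup_nZ_n$ therefore lies in $Y_G$ and is $\leqq$ some point of $K$, so it equals that point. Thus $Y:=K\cup\bigcup_nZ_n$ is compact, $Y=Y_N$, and $Y\setminus W_n$ is finite. For the MOP with $X=Y$ and $f$ the identity, $Y^+(1/n)\subset Y\setminus W_n$. □

## 4 Methods Attaining the Bound

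We now show that $d(m)$ cannot be lowered. The idea is to keep $m-1$ ordinary ε-constraints and to collect all remaining objectives in one further constraint. For $\hat y\in[0,1]^p$, $\beta\ge1$ and $2\le m\le p$, let

$$\varphi_m(y):=\sum_{i=m}^p\max\{y_i-\hat y_i,\ \beta(y_i-\hat y_i)\},$$

and consider

$$\min\Big\{\sum_{i=1}^py_i\ :\ y\in Y,\ y_i\le\varepsilon_i\ (i<m),\ \varphi_m(y)\le b\Big\}. \tag{$Q_m$}$$

For a single constraint we use, with $\lambda>0$,

$$\min\{y_1+\lambda\varphi_2(y)\ :\ y\in Y,\ \varphi_2(y)\le b\}. \tag{$Q_1$}$$

With $\hat y,\beta,b$ and $\varepsilon$ or $\lambda$ as parameters, $Q_m$ is a strict method with $m$ constraints for each $1\le m\le p$.

**Theorem 5** *Suppose that $Y_N$ contains a set homeomorphic to $\mathbb R^{p-1}$. Then, for $1\le m\le p$, the set generated by $Q_m$ has positive $\mathcal H^{d(m)}$-measure. The set generated by $P^+$ has positive $\mathcal H^1$-measure.*

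**Proof:**
Let $A\subset Y_N$ be homeomorphic to $\mathbb R^{p-1}$. The map $\pi_p$ is injective on $Y_N$. By invariance of domain $\pi_p(A)$ is open, and so $A$ is relatively open in $Y_N$. For $y\in A$, $i<p$ and small $t>0$, there is $y'\in A$ with

$$\pi_p(y')=\pi_p(y+te_i)\qquad\text{and}\qquad y'_p<y_p. \tag{9}$$

The inequality holds because $y$ does not dominate $y'$.

Fix $\hat y\in A$. The compact sets $\{y\in Y:y\leqq\hat y+t\mathbf 1\}$ decrease to $\{\hat y\}$ as $t\downarrow0$. So we can fix $\beta\ge1$ such that every $y\in Y_N$ with $y\leqq\hat y+(p/\beta)\mathbf 1$ lies in $A$.

Case 1: $m\ge2$. For $\varepsilon\geqq(\hat y_1,\dots,\hat y_{m-1})$ define

$$v(\varepsilon):=\min\{\varphi_m(y):y\in Y,\ y_i\le\varepsilon_i\ (i<m)\}\in[-p,0]. \tag{10}$$

Let $\varepsilon$ lie in the open box $I:=\prod_{i<m}(\hat y_i,\hat y_i+1/\beta)$. We claim that every minimizer $y$ in (10) satisfies $y_i=\varepsilon_i$ for all $i<m$.

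Every minimizer is $\geqq$ a nondominated minimizer, so we may assume $y\in Y_N$. The terms of $\varphi_m(y)$ are at least $-1$ and their sum is at most $0$. Hence $y_i\le\hat y_i+p/\beta$ for $i\ge m$. The same bound holds for $i<m$, so $y\in A$. If $y_i<\varepsilon_i$ for some $i<m$, then (9) gives a feasible point with a smaller value of $\varphi_m$. This proves the claim.

For $b=v(\varepsilon)$, the feasible points of $Q_m$ are exactly these minimizers. The projection of the generated set onto the first $m-1$ coordinates thus contains $I$, and the set has positive $\mathcal H^{m-1}$-measure.

Case 2: $m=1$. We use the function $v$ and the interval $I$ of Case 1 for $m=2$, and extend $v$ by $v(t):=v(\hat y_1)$ for $t<\hat y_1$. Fix $0<\lambda<1/(p\beta)$. Lemma 1, applied to $1+v/p$, shows that

$$\lambda\big(v(t)-v(t')\big)\le t'-t\qquad\text{for all }t'\ge t \tag{11}$$

holds for all $t$ outside a set of measure at most $p\lambda<1/\beta$. So it holds on a subset of $I$ of positive measure.

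For such a $t$, let $y$ be a minimizer in (10), so that $y_1=t$, and put $b:=v(t)=\varphi_2(y)$. Let $z\in Y$ satisfy $\varphi_2(z)\le b$. The claim of Case 1 excludes $z_1<t$. Since $\varphi_2(z)\ge v(z_1)$, (11) gives

$$z_1-y_1\ge\lambda\big(\varphi_2(y)-\varphi_2(z)\big). \tag{12}$$

So $y$ is optimal for $Q_1$. The first coordinates of these points $y$ form a set of positive measure, which proves the statement for $Q_1$.

The same points are generated by $P^+$. If $z\in Y$ and $z_{-1}\leqq y_{-1}$, then

$$\varphi_2(y)-\varphi_2(z)\ge\sum_{i>1}(y_i-z_i)\ge0.$$

Thus (12) applies and gives (1) with $k=1$. □

Finally, Theorem 4 fails if the objective function $h_0$ is only required to be nondecreasing. Let $Y^-(\mu)$ be the set generated by $P^-$ when $k$ and $\varepsilon$ are arbitrary and all penalties equal $\mu$. The following estimate is a quantitative counterpart of the known fact that exact penalties exist for almost all right-hand sides (Clarke, 1976; Burke, 1991).

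**Proposition 1** *For every $\mu>0$, $\mathcal H^{p-1}(Y_N\setminus Y^-(\mu))\le p(p-1)/\mu$. In particular, $P^-$ generates all of $Y_N$ except a set of area zero.*

**Proof:**
Put $M:=Y_N\setminus Y^-(\mu)$. Fix $k$ and let $v(\varepsilon):=\min(\{1\}\cup\{z_k:z\in Y,\ z_{-k}\leqq\varepsilon\})$. A point $y\in M$ is not optimal for $\varepsilon=y_{-k}$, so some $z\in Y$ satisfies

$$y_k-z_k>\mu\sum_{i\ne k}\max\{0,z_i-y_i\}.$$

As $y$ is nondominated, $v(\varepsilon)=y_k$ and $t:=\max_{i\ne k}(z_i-y_i)>0$. Therefore $v(\varepsilon)-v(\varepsilon+t\mathbf 1)>\mu t$.

By Lemma 1, each line $\tau\mapsto\varepsilon^0+\tau\mathbf 1$ meets $\pi_k(M)$ for a set of $\tau$ of measure at most $1/\mu$. The cube $[0,1]^{p-1}$ is covered by such lines with $\varepsilon^0$ in one of its $p-1$ facets through the origin. For each facet, the map $(\varepsilon^0,\tau)\mapsto\varepsilon^0+\tau\mathbf 1$ preserves measure. Hence $\operatorname{vol}\pi_k(M)\le(p-1)/\mu$, and Theorem 1 completes the proof. □

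## 5 Conclusion

The generation theorems of Ehrgott and Ruzika extend from properly nondominated points to almost all nondominated points for $P^-$, and for $P^+$ with two objectives. They do not extend in this way for $P^{comb}$, or for $P^+$ with three or more objectives. For $p\ge3$, a strict method that is to reach a set of positive area on every nondominated hypersurface needs $p$ constraints.

The table gives the smallest possible dimension of the set of generated nondominated points, over all MOPs whose nondominated set contains a homeomorphic copy of $\mathbb R^{p-1}$. The values for $Q_1$ and $Q_m$ are the best attainable by any strict method with that number of constraints.

| Method | Constraints on objectives | Optimal solutions always efficient | Worst-case dimension | Result |
|---|---|---|---|---|
| $P^-$ | $0$ | no | $p-1$ | Proposition 1 |
| $P^{comb}$ | $0$ | yes | $0$ | Theorem 4 |
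| $P^+$ | $p-1$ | yes | $1$ | Theorems 4 and 5 |
| $Q_1$ | $1$ | yes | $1$ | Theorems 4 and 5 |
| $Q_m$, $2\le m\le p$ | $m$ | yes | $m-1$ | Theorems 4 and 5 |

These results concern exact generation and do not rule out good approximations of $Y_N$. The objectives in Theorem 4 are continuous, and we claim no smoothness for them. For mixed-integer linear programs, the corresponding limitation of $P^+$ is the quantitative one in Theorems 2 and 3.

## References

Burke, J. (1991). Calmness and exact penalization. *SIAM Journal on Control and Optimization*, **29**, 493–497.

Chankong, V. and Haimes, Y. (1983). *Multiobjective Decision Making: Theory and Methodology.* Elsevier Science, New York.

Clarke, F. (1976). A new approach to Lagrange multipliers. *Mathematics of Operations Research*, **1**, 165–174.

Ehrgott, M. and Ruzika, S. (2004). An improved ε-constraint method for multiobjective programming. Preprint, August 30, 2004, whose numbering we cite. Published version: *Journal of Optimization Theory and Applications*, **138** (2008), 375–396.

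Ehrgott, M. and Ryan, D. (2002). Constructing robust crew schedules with bicriteria optimization. *Journal of Multi-Criteria Decision Analysis*, **11**, 139–150.

Engel, K., Mitsis, T., Pelekis, C., and Reiher, C. (2020). Projection inequalities for antichains. *Israel Journal of Mathematics*, **238**, 61–90. arXiv:1812.06496.

Geoffrion, A. (1968). Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications*, **22**, 618–630.

Henig, M. (1982). Proper efficiency with respect to cones. *Journal of Optimization Theory and Applications*, **36**, 387–407.

Klemenc, J. and Scagliotti, A. (2026). Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493.

Mavrotas, G. (2009). Effective implementation of the ε-constraint method in multi-objective mathematical programming problems. *Applied Mathematics and Computation*, **213**, 455–465.

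Riesz, F. (1932). Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*, **7**, 10–13.

Wendell, R. and Lee, D. (1977). Efficiency in multiple objective optimization problems. *Mathematical Programming*, **12**, 406–414.

Wierzbicki, A. (1986). On the completeness and constructiveness of parametric characterizations to vector optimization problems. *OR Spektrum*, **8**, 73–87.

Zamani, M. and Soleimani-damaneh, M. (2019). Proper efficiency, scalarization and transformation in multi-objective optimization: Unified approaches. arXiv:1907.01965.

Zamfirescu, T. (1981). Most monotone functions are singular. *American Mathematical Monthly*, **88**, 47–49.
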